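\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathtools}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{mytheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{myproblem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Law}{Law}

\title[Vertical descent for the Monge problem]{Global convergence of vertical descent for the Monge problem with Gaussian source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49Q22, 15A23, 49M27, 60E15}
\keywords{Optimal transport, Polar factorization, Matrix decompositions, Domain decomposition.}

\begin{document}

\begin{abstract}
We study descent schemes for quadratic optimal transport that are vertical, meaning that they never change the two marginals.
One step observes the source variable through Gaussian noise and improves the coupling conditionally on the observation.
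For a normalized Gaussian or strongly log-concave source, and with the conditional problems solved exactly, the cost converges exponentially to its minimum.
This holds for every initial coupling and every target with finite second moment, at a rate that depends only on the noise level.
If the source is Gaussian and the target has a finite fourth moment, the conditional problems need not be solved: polar decompositions of matrices and one-dimensional sorting give relative accuracy $\varepsilon$ in dimension $n$ after a number of steps polynomial in $n$ and $1/\varepsilon$.
Here a step is an exact operation on measures.
Under the same assumptions, the excess cost of a Sobolev map is bounded by a fixed power of the mean excess cost of its Jacobian matrices, with a constant polynomial in $n$.
\end{abstract}

\maketitle

\section{Introduction}
The polar decomposition of a matrix is the linear case of Brenier's polar factorization of maps \cite{Br91}.
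In both settings, the maps that send a given source measure to a given target form a fiber, and the polar factor is the point of least transport cost on that fiber.
Modin \cite{Mo17} proposed to find this point by a \emph{vertical} gradient flow, that is, one which stays on the fiber.
Jansson and Modin \cite{JaMo23} analyzed the matrix version of the flow.
They observed exponential convergence numerically, which they took as a sign of hidden convexity, and they proposed to carry the analysis over to infinite dimensions in order to obtain new methods for optimal transport.

Much less is known in infinite dimensions.
A closely related flow goes back to Angenent, Haker and Tannenbaum \cite{AHT03}, and the question of its limit is discussed in \cite{Br09,MeSu24}.
Regularization gives global solutions \cite{AHT03,BaKaMo22}, and convergence is known for data close to a smooth optimal map \cite{NgNg20}.
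On the other hand, the unregularized equation contains the incompressible porous media equation, for which blow-up from smooth data has recently been announced \cite{Da26,Zh26}.
Moreover, every gradient map is an equilibrium, so none of these flows reaches the polar factor from all initial data.
This is so already for matrices: $A=-I$ with $n=2$ is stationary, and has to be excluded from \cite[Theorem 2]{JaMo23}.

There are other vertical schemes.
Benamou \cite{Be95} repeatedly solves the transport problem on overlapping subdomains.
For the entropically regularized problem, this method converges at a linear rate that degenerates with the regularization \cite{BoSc21}, and a vertical diffusion is studied in \cite{CoLaPa23}.
Limit points of rectified flow with minibatches are studied in \cite{ChHe26}.
For the unregularized problem, we know of no earlier rate for a vertical scheme with local moves that covers all targets and all initial data.

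In this paper, we prove such rates, with no exponential dependence on the dimension.
We replace Benamou's subdomains by Gaussian windows of width $\sigma$.
There are three results.
\begin{itemize}
\item If the source is Gaussian or strongly log-concave, exact minimization in each window converges exponentially, from every initial coupling and for every target with finite second moment.
Once the source is normalized, the rate depends on $\sigma$ alone (Theorem~\ref{th:optimal}).
This is a Polyak--{\L}ojasiewicz type inequality on the whole fiber.
\item If the source is Gaussian and the target has a finite fourth moment, it is enough to compute one matrix polar decomposition and $n$ one-dimensional rearrangements in each window.
The number of steps is then polynomial in the dimension and in the inverse accuracy (Theorem~\ref{th:explicit}).
The matrix problem of \cite{JaMo23} is thus a building block for the nonlinear problem.
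\item Under the same assumptions, a Sobolev map is almost optimal as soon as its Jacobian matrices are almost optimal on average, with constants polynomial in the dimension (Theorem~\ref{th:jacobian}).
\end{itemize}
The schemes are discrete in time and act on couplings, and we prove nothing new about the gradient flows themselves.
We count exact steps on measures, not arithmetic operations or samples.

The main external tool is the convexity of entropy along generalized geodesics, due to Ambrosio, Gigli and Savar\'e \cite{AGS08}.
Conditioning on a noisy observation is borrowed from stochastic localization \cite{El13} and from the proximal sampler \cite{LeShTi21}.

\section{The Monge problem with Gaussian source}
In this section, we state the problem and describe the windows.
Throughout, $\gamma$ is the standard Gaussian measure on $\R^n$, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.
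We write $\|U\|_p=(\E|U|^p)^{1/p}$, and $U\sim U'$ if $U$ and $U'$ have the same law.
The letter $C$ denotes universal constants.
Our probability space always carries a spare independent uniform variable, so that couplings with the given random vectors can be realized on it.

The target $\mu_1$ is any probability measure with finite second moment.
The source is a probability measure
\begin{equation}\label{eq:source}
\mu_0=e^{-V}\,\mathrm{d}x,\qquad V-\tfrac12|x|^2\ \text{convex},
\end{equation}
where $V\colon\R^n\to(-\infty,\infty]$ is lower semicontinuous.
The main example is $\mu_0=\gamma$.
The role of the fiber is played by the set $\mathcal{C}(\mu_0,\mu_1)$ of laws $\pi$ of pairs $(X,Y)$ with $X\sim\mu_0$ and $Y\sim\mu_1$.
A map $T$ corresponds to the pair $(X,T(X))$.

\begin{myproblem}\label{pr:monge}
Minimize $J(\pi)=\E|X-Y|^2$ subject to $\pi\in\mathcal{C}(\mu_0,\mu_1)$.
\end{myproblem}

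Only the term $\E[X\cdot Y]$ varies on the fiber, and it is unchanged when $(X,Y)$ is replaced by $(\Sigma_0^{-1/2}X,\Sigma_0^{1/2}Y)$ with $\Sigma_0$ positive definite.
Hence the normalization in \eqref{eq:source} is no restriction on a nondegenerate Gaussian or strongly log-concave source.
We recall the theorem of Brenier \cite{Br91}; see also \cite{Vi09}.

\begin{mytheorem}\label{th:brenier}
Let $\mu_0,\mu_1$ have finite second moments, with $\mu_0$ absolutely continuous.
Then Problem~\ref{pr:monge} has a unique solution $\pi_*$.
It is the only coupling of the form $Y=\nabla\phi(X)$ with $\phi$ convex.
If $\mu_1$ is absolutely continuous as well, then $X=\nabla\psi(Y)$ under $\pi_*$, with $\psi$ convex.
\end{mytheorem}

In the last case, a map $T$ on the fiber has the polar factorization $T=\nabla\phi\circ S$, where $S=\nabla\psi\circ T$ preserves $\mu_0$.
For $Y=T(X)$, the number $\|X-\nabla\psi(Y)\|_2$ is therefore the distance from $S$ to the identity.

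We measure the excess cost by the \emph{deficit}
\begin{equation}\label{eq:deficit}
\D(\pi)=\D(X,Y)\coloneqq\tfrac12\bigl(J(\pi)-J(\pi_*)\bigr)=\max_{X'\sim X}\E\bigl[Y\cdot(X'-X)\bigr].
\end{equation}
For maps, this is half the Monge gap of \cite{UsCu23}.
By the last expression, $\D$ is sublinear in $Y$, and $0\le\D(X,Y)\le2\|X\|_2\|Y\|_2$.

Let $A=PQ$ be a polar decomposition of a square matrix, with $P=(AA^T)^{1/2}$ and $Q\in\operatorname{O}(n)$.
If $X\sim\gamma$, then $(QX,AX)$ is optimal by Theorem~\ref{th:brenier}.
The deficit in the Gaussian Monge problem is thus
\begin{equation}\label{eq:matrix}
\Delta(A)\coloneqq\D(X,AX)=\Tr(P-A).
\end{equation}
The function $\Delta$ is convex and positively homogeneous, and it vanishes exactly on the symmetric positive semidefinite matrices.
Since $P^2\preceq|A|P$, we have
\[
|A-P|^2\le|A|\Tr\bigl(P(Q-I)(Q-I)^T\bigr)=2|A|\Delta(A),
\]
and consequently
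\begin{equation}\label{eq:skew}
|A-A^T|^2\le8|A|\,\Delta(A).
\end{equation}

\subsection{The geometric structure of Gaussian windows}
Fix a width $\sigma\in(0,1)$ and put $\rho=\sqrt{1-\sigma^2}$.
Given $(X,Y)$, let $N\sim\gamma$ be independent of the pair, and set
\[
W=\rho X+\sigma N.
\]
We call the conditional law of $(X,Y)$ given $W=w$ the \emph{window} at $w$, and we denote its marginals by $\mu_{0,w}$ and $\mu_{1,w}$.
The window has a bounded density with respect to $\pi$, proportional to $\exp(-|w-\rho x|^2/2\sigma^2)$.
Because $1+\rho^2/\sigma^2=\sigma^{-2}$, the potential of $\mu_{0,w}$ is $\sigma^{-2}$-strongly convex.

A \emph{window move} replaces $X$ by a random vector $X^+$ such that
\[
(X^+,W)\sim(X,W).
\]
It leaves $Y$ alone and preserves both marginals of every window.
In particular, the law of $(X^+,Y)$ is again on the fiber.
The largest decrease of the deficit under a window move is
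\begin{equation}\label{eq:gain}
\D_\sigma(X,Y)\coloneqq\max_{(X^+,W)\sim(X,W)}\E\bigl[Y\cdot(X^+-X)\bigr].
\end{equation}
It is attained by using the optimal coupling of $\mu_{0,w}$ and $\mu_{1,w}$ in each window, which can be done measurably in $w$ \cite[Corollary 5.22]{Vi09}.

When $\mu_0=\gamma$, the vectors $W$ and $Z=\sigma X-\rho N$ are independent and standard Gaussian, and
\begin{equation}\label{eq:WZ}
X=\rho W+\sigma Z.
\end{equation}
The window moves are then exactly the vectors $X^+=\rho W+\sigma Z^+$, where $Z^+\sim\gamma$ is independent of $W$.

We need the following form of Talagrand's inequality \cite{Ta96}.
It is a standard consequence of \cite{AGS08}.
Here $H(\cdot\,|\,\cdot)$ denotes relative entropy.

\begin{lemma}\label{le:talagrand}
Let $m=e^{-U}\mathrm{d}x$ be a probability measure, where $U$ is lower semicontinuous and $\kappa$-strongly convex, $\kappa>0$.
Let $\nu$ be an absolutely continuous probability measure with finite second moment.
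Let $S_0,S_1\in L^2(\nu)$ be gradients of convex functions, with $(S_0)_\#\nu=m$.
Then
\[
\frac\kappa2\int|S_1-S_0|^2\,\mathrm{d}\nu\le H\bigl((S_1)_\#\nu\,|\,m\bigr).
\]
\end{lemma}

\begin{proof}
The curve $m_t=((1-t)S_0+tS_1)_\#\nu$ is a generalized geodesic with base $\nu$, and $m_0=m$.
Along such a curve the Boltzmann entropy $\int m_t\log m_t$ is convex \cite[Proposition 9.3.9]{AGS08}.
Adding $\int U\,\mathrm{d}m_t$ and using the strong convexity of $U$, we get
\[
0\le H(m_t|m)\le tH(m_1|m)-\frac\kappa2\,t(1-t)\int|S_1-S_0|^2\,\mathrm{d}\nu.
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Vertical descent}
We consider two iterations on $\mathcal{C}(\mu_0,\mu_1)$.
In both, fresh noise $N$ is used at every step.

The \emph{optimal step} is the window move that attains \eqref{eq:gain}.

\begin{mytheorem}\label{th:optimal}
Let $\mu_0$ satisfy \eqref{eq:source}, let $\mu_1$ have finite second moment, and let $\pi_0\in\mathcal{C}(\mu_0,\mu_1)$ be arbitrary.
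Let $\pi_k=\Law(X_k,Y_k)$ be the result of $k$ optimal steps of width $\sigma$.
\begin{enumerate}
\item If $\mu_1$ is absolutely continuous, then
\[
\|X_k-\nabla\psi(Y_k)\|_2\le\rho^k\,\|X_0-\nabla\psi(Y_0)\|_2.
\]
\item Without that assumption, every coupling satisfies
\begin{equation}\label{eq:PL}
\D_\sigma(X,Y)\ge(1-\rho)^2\,\D(X,Y).
\end{equation}
Hence $\D(\pi_k)\le\bigl(1-(1-\rho)^2\bigr)^k\D(\pi_0)$, and $\pi_k\to\pi_*$ weakly.
\end{enumerate}
\end{mytheorem}

The factor $\rho$ in the first part is sharp; see Section~\ref{sec:examples}.

The optimal step still solves an $n$-dimensional transport problem in each window.
For $\mu_0=\gamma$ this can be avoided.
In the notation of \eqref{eq:WZ}, consider the following $n+1$ choices of $Z^+$ in the window at $w$.
\begin{itemize}
\item \emph{Polar move.} Form the matrix $A(w)=\E[YZ^T\,|\,W=w]$, choose a polar decomposition $A(w)=P(w)Q(w)$ measurably in $w$, and set $Z^+=Q(w)Z$.
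\item \emph{Sorting move in coordinate $i$.} Given $W=w$, let $Z_i^+$ be a standard normal variable of which $Y_i$ is a nondecreasing function.
Let the other coordinates of $Z^+$ be fresh independent standard normal variables.
\end{itemize}
The \emph{explicit step} uses, in each window, the first of these moves for which $\E[Y\cdot Z^+\,|\,W=w]$ is largest.
It involves only one covariance matrix and $n$ one-dimensional marginals of the window.

\begin{mytheorem}\label{th:explicit}
Let $\mu_0=\gamma$, assume that $M=(\int|y|^4\,\mathrm{d}\mu_1)^{1/4}$ is finite, and let $\pi_0\in\mathcal{C}(\gamma,\mu_1)$ be arbitrary.
Let $\pi_k$ be the result of $k$ explicit steps of width $\sigma\le1/2$.
Then $\D(\pi_k)$ is nonincreasing, and
\[
\D(\pi_k)\le CMn^2\sigma\sqrt{\log(1/\sigma)}\qquad\text{for }k\ge2\sqrt n\,\sigma^{-25}.
\]
In particular, for $0<\varepsilon<1$ and a suitable width, $\D(\pi_k)\le\varepsilon M$ after at most $Cn^{53}\varepsilon^{-26}$ steps.
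If the width is halved after each block of $\lceil2\sqrt n\,\sigma^{-25}\rceil$ steps, the iterates converge weakly to $\pi_*$.
\end{mytheorem}

We have not tried to optimize the exponents.
The same estimates compare the polar factorization of a map with the polar decompositions of its Jacobian matrices.

\begin{mytheorem}\label{th:jacobian}
Let $X\sim\gamma$, and let $T\colon\R^n\to\R^n$ satisfy $\|T(X)\|_4\le1$ and have a weak derivative $DT\in L^1(\gamma)$.
Then
\[
\D(X,T(X))\le Cn^2\bigl(\E\,\Delta(DT(X))\bigr)^{1/24}.
\]
\end{mytheorem}

When the right-hand side vanishes, this is the classical fact that a map with symmetric positive semidefinite Jacobian is the gradient of a convex function.
The usual proof of that fact integrates along segments.
It does not give a polynomial bound, since a segment between two typical points can run mostly through a set of exponentially small measure.
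Theorem~\ref{th:jacobian} has the following consequence for functions.

\begin{corollary}\label{co:convex}
Let $f\in C^2(\R^n)$ be $1$-Lipschitz with $\nabla^2f\in L^1(\gamma)$.
Let $\eta$ be the $\gamma$-mean of the sum of the absolute values of the negative eigenvalues of $\nabla^2f$.
Then there is a convex function $g$ with $\|f-g\|_{L^2(\gamma)}\le Cn\,\eta^{1/120}$.
\end{corollary}

\subsection{Analysis of the optimal step}
The first part of Theorem~\ref{th:optimal} follows from an entropy estimate.
The second part is deduced from the first by writing the deficit as an integral of squared distances.

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
Let $\mu_1$ be absolutely continuous, let $X^+$ be the optimal step for $(X,Y)$, and put $X_*=\nabla\psi(Y)$.
Each $\mu_{1,w}$ is absolutely continuous with finite second moment.
By Theorem~\ref{th:brenier}, in the window at $w$ we therefore have $X^+=\nabla\chi_w(Y)$, where $\chi_w$ is convex and $(\nabla\chi_w)_\#\mu_{1,w}=\mu_{0,w}$.
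Apply Lemma~\ref{le:talagrand} with $\nu=\mu_{1,w}$, $S_0=\nabla\chi_w$, $S_1=\nabla\psi$ and $\kappa=\sigma^{-2}$, and average over $w$.
By the chain rule for relative entropy,
\begin{align*}
\frac{\E|X^+-X_*|^2}{2\sigma^2}
&\le\E\,H\bigl(\Law(X_*|W)\,\big|\,\Law(X|W)\bigr)\\
&=H\bigl(\Law(X_*,W)\,\big|\,\Law(X,W)\bigr).
\end{align*}
Since $X_*\sim X$, we may also use the chain rule in the other order.
Write $q_x$ for the Gaussian measure with mean $\rho x$ and covariance $\sigma^2I$.
Then $\Law(W|X=x)=q_x$.
As $N$ is independent of $(X,X_*)$, we also have $\Law(W|X_*)=\E[q_X|X_*]$.
By convexity of relative entropy, the last expression in the display equals
\[
\E\,H\bigl(\E[q_X|X_*]\,\big|\,q_{X_*}\bigr)\le\E\,H(q_X|q_{X_*})=\frac{\rho^2\,\E|X-X_*|^2}{2\sigma^2}.
\]
Thus $\|X^+-X_*\|_2\le\rho\|X-X_*\|_2$, which proves the first part.
The triangle inequality now gives
\begin{equation}\label{eq:move}
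\|X^+-X\|_2\ge(1-\rho)\,\|X_*-X\|_2.
\end{equation}

We turn to \eqref{eq:PL}.
Both sides are Lipschitz functions of $Y\in L^2$.
After adding a small independent Gaussian vector to $Y$, we may therefore assume that $Y+\lambda X$ has an absolutely continuous law for every $\lambda\ge0$.
Set
\[
a(\lambda)=\D(X,Y+\lambda X),\qquad b(\lambda)=\D_\sigma(X,Y+\lambda X).
\]
If $X'\sim X$, then $\E[X\cdot(X'-X)]=-\frac12\|X'-X\|_2^2$.
Hence $a(\lambda)$ and $b(\lambda)$ are maxima of
\[
\E\bigl[Y\cdot(X'-X)\bigr]-\frac\lambda2\|X'-X\|_2^2
\]
over two sets of vectors $X'$, neither of which depends on $\lambda$.
It follows that $a$ and $b$ are convex and Lipschitz on $[0,\infty)$, and that they take values in $[0,\|Y\|_2^2/(2\lambda)]$.
Let $X_{*,\lambda}$ and $X^+_\lambda$ be the respective maximizers.
At points of differentiability,
\[
a'(\lambda)=-\tfrac12\|X_{*,\lambda}-X\|_2^2,\qquad b'(\lambda)=-\tfrac12\|X^+_\lambda-X\|_2^2.
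\]
Inequality \eqref{eq:move} for the pair $(X,Y+\lambda X)$ says that $-b'\ge-(1-\rho)^2a'$.
Integration over $(0,\infty)$ yields $b(0)\ge(1-\rho)^2a(0)$, which is \eqref{eq:PL}.

An optimal step lowers $\D$ by exactly $\D_\sigma$, and the stated rate follows.
Finally, $\mathcal{C}(\mu_0,\mu_1)$ is weakly compact, $J$ is lower semicontinuous on it, and the minimizer is unique.
Therefore $\D(\pi_k)\to0$ implies $\pi_k\to\pi_*$.
\end{proof}

\subsection{Analysis of the explicit step}
From now on $\mu_0=\gamma$.
We first apply \eqref{eq:PL} to a smooth map, using windows so narrow that the map is nearly affine in each of them.
Since \eqref{eq:PL} loses four powers of the width, the quadratic part of the map cannot be treated as an error.
We use that it is nearly a gradient.

\begin{lemma}\label{le:smooth}
Let $F\colon\R^n\to\R^n$ be smooth, with derivatives of order at most three in $L^4(\gamma)$, and put $\omega=DF-DF^T$.
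For $0<s<1$ and $\lambda>0$,
\begin{multline*}
\D(X,F(X))\le2n\lambda\\
+C\left(\frac{\E\Delta(DF)}{s^2}+\frac{\E|\omega|^2}{\lambda s^2}+\frac{s^2\,\E|D^3F|^2}{\lambda}+\frac{n^3s^2\,\E|D^2F|^4}{\lambda^3}\right),
\end{multline*}
where all functions are evaluated at $X\sim\gamma$.
\end{lemma}

\begin{proof}
We use windows of width $s$ and write $r=\sqrt{1-s^2}$, so that $1-r\ge s^2/2$.
Since $\D(X,-\lambda X)=2n\lambda$, sublinearity and \eqref{eq:PL} give
\begin{equation}\label{eq:reduce}
\D(X,F(X))\le2n\lambda+4s^{-4}\,\D_s(X,F(X)+\lambda X).
\end{equation}
Fix a window move and a window $w$, and let $\E_w$ denote the conditional expectation.
In this window $X=rw+sZ$ and $X^+=rw+sZ^+$, where $Z,Z^+\sim\gamma$.
The vector $d=Z^+-Z$ satisfies
\[
\E_wd=0,\qquad\E_w[Z\cdot d]=-\tfrac12\E_w|d|^2.
\]
Expand $F(rw+sZ)$ in Hermite polynomials:
\[
F(rw+sZ)=c+sLZ+\frac{s^2}2B[Z,Z]+R.
\]
Here $c$ is constant, $L=\E_wDF$, and $B[Z,Z]_i=\sum_{j,k}B_{ijk}Z_jZ_k$ with $B_{ijk}=\E_w\partial_j\partial_kF_i$.
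The remainder $R$ collects the terms of degree at least three, so $\E_w|R|^2\le s^6\,\E_w|D^3F|^2$.
The gain of the move in this window is $s^2G$, where
\begin{equation}\label{eq:G}
G=\E_w[LZ\cdot d]+\frac s2\E_w\bigl[B[Z,Z]\cdot d\bigr]+\frac1s\E_w[R\cdot d]-\frac\lambda2\E_w|d|^2.
\end{equation}
By \eqref{eq:matrix} and Jensen's inequality, the first term is at most $\Delta(L)\le\E_w\Delta(DF)$.

Next, write $B=S+K$, where $S_{ijk}=\frac13(B_{ijk}+B_{jik}+B_{kij})$ is fully symmetric.
Then $|S|\le|B|$.
Gaussian integration by parts gives $B_{ijk}-B_{jik}=s^{-1}\E_w[\omega_{ij}Z_k]$, so that
\[
K_{ijk}=\frac1{3s}\E_w[\omega_{ij}Z_k+\omega_{ik}Z_j].
\]
By Bessel's inequality, $s^2|K|^2\le\E_w|\omega|^2$.
The vector $K[Z,Z]$ has total variance $2|K|^2$, and its mean does not contribute to \eqref{eq:G}.
Young's inequality therefore yields
\begin{multline}\label{eq:nonsym}
\frac s2\E_w\bigl[K[Z,Z]\cdot d\bigr]+\frac1s\E_w[R\cdot d]\\
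\le\frac\lambda4\E_w|d|^2+\frac C\lambda\E_w\bigl[|\omega|^2+s^4|D^3F|^2\bigr].
\end{multline}

It remains to treat $S$, which we regard as a trilinear form.
Since $Z^+\sim Z$,
\[
0=\E_w\bigl[S(Z^+,Z^+,Z^+)-S(Z,Z,Z)\bigr]=\E_w\bigl[3S(Z,Z,d)+S(2Z+Z^+,d,d)\bigr].
\]
Put $\ell=|Z|+|Z^+|$, so that $|d|\le\ell$ and $\E_w\ell^6\le Cn^3$.
For every $u\ge0$ we have $u\le\lambda/4+64u^4/\lambda^3$.
Taking $u=s|B|\ell$, we obtain
\begin{equation}\label{eq:sym}
\frac s2\E_wS(Z,Z,d)\le\E_w\bigl[s|B|\ell\,|d|^2\bigr]\le\frac\lambda4\E_w|d|^2+\frac{Cn^3s^4}{\lambda^3}\E_w|D^2F|^4.
\end{equation}
When \eqref{eq:nonsym} and \eqref{eq:sym} are inserted in \eqref{eq:G}, the terms with $\E_w|d|^2$ cancel.
The resulting bound does not depend on the move.
Averaging it over $w$ and using \eqref{eq:reduce} proves the lemma.
\end{proof}

We now apply Lemma~\ref{le:smooth} to the window means of an arbitrary coupling, with windows of the original width $\sigma$.
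Let $\|Y\|_4\le1$, and define
\[
T(x)=\E[Y|X=x],\qquad F(w)=\E[Y|W=w]=\E\,T(\rho w+\sigma Z).
\]
The map $F$ is smooth.
Differentiating the Gaussian kernel gives
\[
D^kF(w)=(\rho/\sigma)^k\,\E\bigl[T(\rho w+\sigma Z)\otimes H_k(Z)\bigr],
\]
where $H_k$ is the Hermite tensor of degree $k$.
By Bessel's inequality,
\begin{equation}\label{eq:derivatives}
DF(w)=\frac\rho\sigma A(w),\qquad|D^kF(w)|^2\le k!\,\sigma^{-2k}\,\E\bigl[|Y|^2\,\big|\,W=w\bigr].
\end{equation}
In particular, $\|D^kF(W)\|_4\le\sqrt{k!}\,\sigma^{-k}$.

\begin{lemma}\label{le:criterion}
Let $\sigma\le1/2$ and $\|Y\|_4\le1$.
If $\E\Delta(DF(W))\le\sigma^{23}$, then
\[
\D(X,Y)\le Cn^2\sigma+C\sqrt{n\log(1/\sigma)}\;\|Y-F(W)\|_1.
\]
\end{lemma}

\begin{proof}
Combining \eqref{eq:skew} with $|\omega|\le2|DF|$ gives $|\omega|^2\le8|DF|^{4/3}\Delta(DF)^{2/3}$.
By H\"older's inequality,
\[
\E|\omega(W)|^2\le8\sigma^{-4/3}\sigma^{46/3}=8\sigma^{14}.
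\]
Use Lemma~\ref{le:smooth} with $s=\sigma^6$ and $\lambda=n\sigma$.
Up to universal factors, the four terms in the parenthesis are at most $\sigma^{11}$, $\sigma$, $\sigma^5$ and $\sigma$.
Hence
\[
\D(W,F(W))\le Cn^2\sigma.
\]
Let $X'\sim\gamma$.
Since $\E[F(W)\cdot W]=\E[Y\cdot W]$, we have
\begin{align*}
\E[Y\cdot(X'-X)]={}&\E[F(W)\cdot(X'-W)]+\E[Y\cdot(W-X)]\\
&+\E[(Y-F(W))\cdot X'].
\end{align*}
The first term is at most $\D(W,F(W))$.
The second equals $(\rho-1)\E[X\cdot Y]$, which is at most $\sigma^2\sqrt n$.
For the third, put $h=\sqrt n+2\sqrt{\log(1/\sigma)}$.
The Gaussian tail bound $\mathbb{P}(|X'|>\sqrt n+t)\le e^{-t^2/2}$ gives $\E(|X'|-h)_+^2\le2\sigma^2$.
As $\|Y-F(W)\|_2\le1$, the third term is at most $h\|Y-F(W)\|_1+\sqrt2\,\sigma$.
\end{proof}

We can now prove the remaining results.

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
The step commutes with scaling of $Y$, so we may assume that $M=1$.
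Consider one step, and let $v(w)$ be the largest of the $n+1$ values of $\E[Y\cdot Z^+|W=w]$.
The step lowers the deficit by
\[
\Gamma=\sigma\,\E\bigl[v(W)-\Tr A(W)\bigr].
\]
The polar move has the value $\Tr P(w)$.
Hence $\Gamma\ge\sigma\E\Delta(A(W))\ge0$, and \eqref{eq:derivatives} gives
\begin{equation}\label{eq:polar}
\E\Delta(DF(W))\le\Gamma/\sigma^2.
\end{equation}

For the sorting moves, let $u$ be nondecreasing and let $\xi$ be standard normal.
Chebyshev's association inequality on each half-line gives
\begin{align*}
\E[\xi u(\xi)]=\E\bigl[|\xi|\,|u(\xi)-u(0)|\bigr]
&\ge\sqrt{2/\pi}\;\E|u(\xi)-u(0)|\\
&\ge(2\pi)^{-1/2}\,\E|u(\xi)-\E u(\xi)|.
\end{align*}
It follows that $\E|Y_i-F_i(W)|\le\sqrt{2\pi}\,\E v(W)$ for each $i$.
Moreover, $Z=\sigma X-\rho N$ implies that $\E\Tr A(W)=\sigma\E[X\cdot Y]\le\sigma\sqrt n$.
Therefore
\begin{equation}\label{eq:sorting}
\|Y-F(W)\|_1\le\sqrt{2\pi}\,n\bigl(\Gamma/\sigma+\sigma\sqrt n\bigr).
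\end{equation}

The gains of all steps add up to at most $\D(\pi_0)\le2\sqrt n$.
If $k\ge2\sqrt n\,\sigma^{-25}$, there is thus some $j<k$ such that the step applied to $\pi_j$ has $\Gamma\le\sigma^{25}$.
By \eqref{eq:polar}, \eqref{eq:sorting} and Lemma~\ref{le:criterion},
\[
\D(\pi_k)\le\D(\pi_j)\le Cn^2\sigma\sqrt{\log(1/\sigma)}.
\]
The right-hand side is at most $Cn^2\sigma^{25/26}$.
Choosing $\sigma^{25}=(c\varepsilon/n^2)^{26}$, with a small universal constant $c$, gives the number of steps.
If the width is halved after each block, the deficit tends to zero, and weak convergence follows as in the proof of Theorem~\ref{th:optimal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jacobian}]
Put $Y=T(X)$ and $\delta=\E\Delta(DT(X))$.
Since $\D(X,Y)\le2\sqrt n$, we may assume that $\delta\le2^{-23}$.
Take $\sigma\in(0,1/2]$ with $\sigma^{23}\ge\delta$.
We have $DF(W)=\rho\,\E[DT(X)|W]$, so $\E\Delta(DF(W))\le\delta$ by Jensen's inequality.

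For every matrix, $|A|\le\Tr P=\Delta(A)+\Tr A$.
Integration by parts then shows that
\[
\E|DT(X)|\le\delta+\E[X\cdot Y]\le2\sqrt n.
\]
We use the Gaussian Poincar\'e inequality of Maurey and Pisier \cite{Pi86}, which gives $\E|g(Z)-\E g(Z)|\le\frac\pi2\E|Dg(Z)|$ for vector-valued $g$.
Applied in each window, it yields $\|Y-F(W)\|_1\le\pi\sigma\sqrt n$.
By Lemma~\ref{le:criterion},
\[
\D(X,Y)\le Cn^2\sigma\sqrt{\log(1/\sigma)}\le Cn^2\sigma^{23/24}.
\]
Now let $\sigma$ decrease to $\delta^{1/23}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:convex}]
If $\eta=0$, then $f$ is convex.
If $\eta\ge1$, a constant $g$ will do, by the Gaussian Poincar\'e inequality.
Otherwise put
\[
\sigma=\eta^{1/120},\qquad\bar f(w)=\E f(\rho w+\sigma Z),\qquad T=\nabla\bar f.
\]
Expansion in Hermite polynomials, with $(1-\rho^k)^2\le k\sigma^2$, gives $\|f-\bar f\|_{L^2(\gamma)}\le\sigma$.
We have $|T|\le1$, and $T$ is $\sigma^{-1}$-Lipschitz by \eqref{eq:derivatives}.
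Jensen's inequality gives $\E\Delta(DT)\le\E\Delta(\nabla^2f)=2\eta$.
Thus $\D(X,T(X))\le Cn^2\sigma^5$ by Theorem~\ref{th:jacobian}.

Let $X'\sim\gamma$ be optimally coupled with $T(X)+\sigma X$, so that $T(X)+\sigma X=\nabla g(X')$ for a convex function $g$.
By optimality,
\[
0\le\E\bigl[(T(X)+\sigma X)\cdot(X'-X)\bigr]\le\D(X,T(X))-\frac\sigma2\|X'-X\|_2^2.
\]
Hence $\|X'-X\|_2\le Cn\sigma^2$, and
\[
\|\nabla g-\nabla\bar f\|_{L^2(\gamma)}=\|T(X)+\sigma X-T(X')\|_2\le Cn\sigma.
\]
After adding a constant to $g$, the Poincar\'e inequality completes the proof.
\end{proof}

\section{Three examples}\label{sec:examples}
We first return to the linear category.
Let $\mu_0=\gamma$ and $Y=AX$, where $A=PQ$ is invertible, and put $\Sigma_1=AA^T$.
The optimal step preserves jointly Gaussian couplings.
If $B_k=\E[Y_kX_k^T]$, then the conditional covariance of $Y_k$ in a window is $\Sigma_1-\rho^2B_kB_k^T$.
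The scheme therefore becomes the matrix iteration
\[
B_{k+1}=\rho^2B_k+\sigma\bigl(\Sigma_1-\rho^2B_kB_k^T\bigr)^{1/2},\qquad B_0=A.
\]
The first part of Theorem~\ref{th:optimal} states that
\[
n-\Tr(P^{-1}B_k)\le\rho^{2k}\,(n-\Tr Q).
\]
This holds for every invertible $A$, including $A=-I$, and the rate does not depend on the condition number.
Since $B_1=\rho^2A+\sigma^2P$, there is equality for $k=1$.
So the factor $\rho$ is sharp, and the constant in \eqref{eq:PL} cannot be raised above $1-\rho^2$.

Second, let $X$ and $Y$ be independent.
Then $A(w)=0$ in every window, and they remain independent after any polar move.
The sorting moves can thus not be omitted from Theorem~\ref{th:explicit}.

Third, one might try to do without matrices by rearranging optimally along the translates of a uniformly random plane $E$.
Let $n\ge3$ and $T(x)=x-2x_1e_1$.
The compression of $T$ to $E$ is positive definite unless the projection of $e_1$ onto $E$ has squared length at least $1/2$.
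That event has probability $2^{-(n-2)/2}$.
Such a scheme therefore waits exponentially long before it moves at all.
One explicit step, in contrast, removes at least the fraction $\sigma^2$ of the deficit of this map.

\section{Conclusion and outlook}
For a Gaussian source, Brenier's polar factor can be reached from every point of the fiber by local vertical moves.
Under a fourth moment assumption, matrix polar decompositions and one-dimensional sorting suffice, and the number of steps is polynomial in the dimension.
Behind both facts is inequality \eqref{eq:PL}: a fixed fraction of the excess cost of any coupling is visible inside Gaussian windows, whatever the target and the dimension.

Two questions remain open.
The first is to find classes of targets for which the conditional quantities in the explicit step can be estimated efficiently from samples.

The second is whether $(1-\rho)^2$ in \eqref{eq:PL} can be replaced by $1-\rho^2$, the value attained by linear maps.
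In the limit of narrow windows, this would formally sharpen Theorem~\ref{th:jacobian} to
\[
\D(X,T(X))\le\E\,\Delta(DT(X)).
\]
We have not proved this inequality.
For maps with two values it is the Gaussian isoperimetric inequality, and for maps into the vertices of a regular simplex it is the multi-bubble inequality of Milman and Neeman \cite{MiNe22}.

\end{document}
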